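# Invariance-adapted latent spaces of compact groups and the binary polyhedral exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyama, Miyato and Fukumizu (2022) call a latent space *invariance-adapted* when the invariant space of every augmentation is spanned by the coordinates that the augmentation leaves unchanged. Their theory assumes that such a space exists. In this paper, we ask when it exists for a group of augmentations, and whether a nonlinear encoder can succeed where every linear encoder fails. For orthogonal actions of compact groups, we classify the actions that have a smooth adapted encoder, and those that have a continuous one once further dimensions may be appended to the data. The two classes differ, and the whole difference comes from the binary tetrahedral and icosahedral groups $SL_2(3)$ and $SL_2(5)$. For these groups we construct linear actions that have an exactly adapted ReLU encoder and no adapted diffeomorphism. We also show that the regular representation of a finite group has an adapted encoder if and only if any two subgroups permute, and that no continuous encoder is adapted to the flips and quarter turns of an image.

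## 1 Introduction

One way to understand contrastive learning is to ask which structure of the data is exposed by the augmentations. Von Kügelgen et al. (2021) showed that it can recover the *content*, the part of the data that no augmentation changes. Koyama et al. (2022) proposed a finer target: one coordinate system that displays the invariant space of each augmentation separately. They studied its uniqueness and gave experimental evidence that a Lasso-type loss finds it.

Meanwhile, the existence of this target has been left as a hypothesis. When the augmentations form a group, Koyama et al. remark that the Fourier basis supplies the coordinates. This is right for abelian groups. However, the symmetry group of a triangle fixes three different lines in the plane, and a plane has only two coordinate axes. One may hope that a nonlinear encoder, or a data space with more room, removes such obstacles.

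In this research, we determine how far this hope is justified. A smooth adapted encoder exists exactly when the space splits into blocks on which the augmentations act freely. If we allow continuous encoders and extra dimensions, exactly one more kind of block appears, built on $SL_2(3)$ or $SL_2(5)$. Necessity is deduced from the dimensions of the fixed spaces alone. Sufficiency rests on a piecewise linear construction that produces new invariant coordinates out of directions that every augmentation moves.

## 2 Existence of invariance-adapted latent spaces

### 2.1 Invariance-adapted encoders

Let a group $G$ of augmentations act on a space $\mathcal X$, and let $\mathcal X^g$ be the set of points fixed by $g$. An *encoder* is a homeomorphism $h:\mathcal X\to\mathbb R^n$. We write $\mathbb R^A$ for the coordinate subspace indexed by $A\subset\{1,\dots,n\}$.

**Definition 2.1.** Let $A_g=\{i: h_i\circ g=h_i\}$. The encoder $h$ is *adapted* if
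$$h(\mathcal X^g)=\mathbb R^{A_g}\qquad\text{for all } g\in G. \tag{1}$$

The displayed definition of Koyama et al. (2022) only introduces the sets $A_g$, which exist for any $h$. Condition (1) is the property that they state directly after it and use in their linear experiment.

Except in Corollary 2.8, $\mathcal X$ is a finite-dimensional orthogonal representation $V$ of a compact group $G$. For $X\subset G$, let $V^X=\bigcap_{g\in X}V^g$ and let $P_X$ be the orthogonal projection onto $V^X$. An action is *free* if no element other than the identity fixes a nonzero vector. A map is *PL* if it is continuous and is linear on each cone of a finite polyhedral fan. Every PL map is computed exactly by a ReLU network (Arora et al., 2018).

The following example shows what is at stake. The group $SL_2(3)$ is isomorphic to the binary tetrahedral subgroup of $SU(2)$, so it acts freely on $F=\mathbb C^2$. Multiplying this action by a character of order 3 gives a second representation $R=\mathbb C^2$.

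| order of $g$ | 1 | 3 | 2, 4, 6 |
|---|---|---|---|
| $\dim_{\mathbb R} F^g$ | 4 | 0 | 0 |
| $\dim_{\mathbb R} R^g$ | 4 | 2 | 0 |

*Table 1: Fixed spaces of two representations of $SL_2(3)$.*

In $R\oplus F^d$, the four subgroups of order 3 fix four planes that meet pairwise in $0$ and span 4 dimensions. Four such coordinate planes would span 8. Hence no linear encoder is adapted, whatever $d$ is. We will see that a PL encoder is adapted for large $d$.

### 2.2 Free and polyhedral blocks

For a finite group $K$, let $\Omega(K)$ be the subgroup generated by the elements of prime order. Call a group *standard* if it is $S\times C$, where $S$ is trivial, $SL_2(3)$ or $SL_2(5)$, and $C$ is cyclic of order prime to $|S|$. A finite group $K\le O(W)$ acts *polyhedrally* if $\Omega(K)$ is standard, the center of $\Omega(K)$ acts freely, and $K$ does not act freely. This forces $S\neq1$. The action on $R$ is an example.

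**Definition 2.2.** A *block system* is an orthogonal decomposition of $V$ into nonzero subspaces that are permuted by $G$ and preserved by every $P_g$. For a block $W$, let $G_W$ be its stabilizer and $K_W$ the image of $G_W$ in $O(W)$. The block is *free* or *polyhedral* if the action of $K_W$ is.

**Theorem 2.3 (Smooth encoders).** *The following are equivalent.*

1. *$V$ has an adapted encoder that is a $C^1$ diffeomorphism.*
2. *$V$ has a block system in which every block is free.*
3. *The projections $P_g$ commute with one another.*
4. *$V$ has an adapted encoder that is a linear isometry.*

**Theorem 2.4 (Continuous encoders).** *The following are equivalent.*

1. *$V\oplus V'$ has an adapted encoder for some representation $V'$ of $G$.*
2. *$V$ has a block system in which every block is free or polyhedral.*
3. *$V\oplus V'$ has an adapted PL encoder for some representation $V'$ of $G$.*

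Commutation of the $P_g$ passes to subrepresentations, so appending $V'$ never helps a smooth encoder.

The theorems rest on two propositions. Call $V$ *numerically adapted* if there are subsets $B_g\subset\{1,\dots,\dim V\}$ such that
$$\dim V^X=|B_X|\quad\text{for all }X\subset G,\qquad\text{where } B_X=\bigcap_{g\in X}B_g. \tag{2}$$
By invariance of dimension, an adapted encoder gives (2) with $B_g=A_g$.

**Proposition 2.5.** *Every subrepresentation of a numerically adapted representation has a block system in which every block is free or polyhedral.*

**Proposition 2.6.** *If $K$ acts polyhedrally on $W$, then $K$ has an irreducible free representation $F$, and $W\oplus F^d$ has an adapted PL encoder for some $d$.*

These are proved in Appendices A and B. The theorems and the corollaries below are deduced in Appendix C.

### 2.3 Consequences

Nonlinearity is of no use in several common situations.

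**Corollary 2.7.** *Suppose that $V$ has an adapted encoder. Then it has an adapted linear isometry if $V$ is irreducible, or if no open subgroup of $G$ maps continuously onto $SL_2(3)$. The latter holds when $G$ is connected, or finite of order not divisible by 24.*

Nonlinear encoders therefore admit a few new actions. They admit no new groups, even when the action on the data is itself nonlinear.

**Corollary 2.8.** *Let a compact Lie group $G$ act smoothly and faithfully on a manifold that has an adapted encoder. Then $G$ has a faithful representation with an adapted linear isometry. Moreover, every involution of $G$ commutes with every element of prime order.*

Finally, we can say for which groups harmonic analysis supplies adapted coordinates.

**Corollary 2.9.** *For a finite group $G$, the following are equivalent.*

1. *The regular representation $\mathbb R[G]$ has an adapted encoder.*
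2. *Every representation of $G$ has an adapted linear isometry.*
3. *$HL=LH$ for all subgroups $H,L\le G$.*

The groups in (3) are the nilpotent groups with modular subgroup lattice, classified by Iwasawa (see Schmidt, 1994).

## 3 Related works

Identifiability theorems for contrastive learning begin with a latent model and ask whether an objective recovers it (Zimmermann et al., 2021; von Kügelgen et al., 2021; Eastwood et al., 2023). The propositions of Koyama et al. (2022) are of this kind. Gilligan-Lee et al. (2026) bound the alignment cost of storing a given factor in its own block. Our question comes before these, since it concerns whether the desired coordinates exist.

The closest impossibility result is due to Bouchacourt et al. (2021). They show that a continuous encoder cannot split a finite group action on image space into an invariant part and a part that records only the position along the orbit. Their obstruction already applies to cyclic shifts, which do have adapted encoders. Adaptation is a weaker demand, so it calls for a classification with both a positive and a negative half.

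On the mathematical side, free orthogonal actions of finite groups were classified in the work on spherical space forms (Zassenhaus, 1935; Wolf, 1967). That classification implies that $\Omega(K)$ is standard when $K$ acts freely. Lemma A.3 reaches the same conclusion without assuming freeness. The link between commuting averaging operators and permuting subgroups, used in Corollary 2.9, is familiar from the design of experiments (Bailey, 2004).

We also mention that Cappell and Shaneson (1981) found non-isomorphic representations that are conjugate by a homeomorphism. Our phenomenon is different, because the latent action need not be linear. Step 2 of Appendix B is an equivariant variant of the trick of Klee (1955) for moving an embedded set with the help of extra dimensions.

## 4 Examples

### 4.1 Linear case

For the cyclic shift on $\mathbb R^4$, the constant vectors, the alternating vectors and the remaining plane are free blocks. They are the real forms of the three invariance-frequencies found by Koyama et al. (2022).

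Blocks may also be permuted. The maps $(z_1,z_2)\mapsto(z_2,iz_1)$ and $(z_1,z_2)\mapsto(z_1,-z_2)$ generate a nonabelian group of order 16. An element that swaps the two axes of $\mathbb C^2$ has square $\pm i$, so it fixes no nonzero vector. The two axes are therefore free blocks.

### 4.2 Nonlinear case

The representation $R$ of Table 1 has no adapted encoder, because it is irreducible and has no linear one. For large $d$, the space $R\oplus F^d$ has an adapted ReLU encoder and no adapted diffeomorphism. In that encoder, each of the four subgroups of order 3 has its own pair of invariant coordinates.

In contrast, each of the following groups contains two involutions that do not commute:

- the flips and quarter turns of an image;
- the flips and cyclic shifts of a signal of length at least 3;
- the permutations of three color channels;
- the rotation group $SO(3)$.

By Corollary 2.8, no faithful smooth action of these groups has an adapted encoder, in any dimension. No choice of training loss can change this.

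Smoothness of the action is needed in Corollary 2.8. The nonabelian group of order 21 acts freely on $S^5$ (Petrie, 1971). Coning gives a continuous action on $\mathbb R^6$, to which the identity is adapted by the fixed point theorem quoted at the end of Appendix B. In a linear action with free blocks, however, this group stabilizes every block and acts on it through an abelian quotient.

## 5 Conclusion

We have classified the orthogonal actions of compact groups that admit an invariance-adapted latent space, exactly for smooth encoders and up to appended dimensions for continuous ones. Two questions are not settled here. We do not know the least number of dimensions that a polyhedral block requires: for $R\oplus F^d$, condition (2) already holds at $d=1$, while our construction uses more. We have also required adaptation to every element of the group. Adaptation to a few chosen subfamilies, as in the image experiment of Koyama et al. (2022), is weaker and is not excluded by our results.

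## References

- Arora, R., Basu, A., Mianjy, P., Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- Bailey, R. A. *Association Schemes*. Cambridge, 2004.
- Bouchacourt, D., Ibrahim, M., Deny, S. Addressing the topological defects of disentanglement via distributed operators. arXiv:2102.05623, 2021.
- Bredon, G. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- Cappell, S., Shaneson, J. Non-linear similarity. *Ann. of Math.* 113, 1981.
- Conway, J. H., et al. *Atlas of Finite Groups*. Oxford, 1985.
- Dornhoff, L. *Group Representation Theory, Part A*. Dekker, 1971.
- Eastwood, C., et al. Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815, 2023.
- Feit, W., Thompson, J. G. Solvability of groups of odd order. *Pacific J. Math.* 13, 1963.
- Gilligan-Lee, C. M., Zjawin, B., Sainz, A. B. Beyond content and style: partially preserved factors in self-supervised learning from augmentations. arXiv:2612.34922, 2026.
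- Gorenstein, D., Walter, J. H. The characterization of finite groups with dihedral Sylow 2-subgroups. *J. Algebra* 2, 1965.
- Huppert, B. *Endliche Gruppen I*. Springer, 1967.
- Isaacs, I. M. *Finite Group Theory*. AMS, 2008.
- Klee, V. Some topological properties of convex sets. *Trans. AMS* 78, 1955.
- Koyama, M., Miyato, T., Fukumizu, K. Invariance-adapted decomposition and Lasso-type contrastive learning. arXiv:2210.07413, 2022.
- Petrie, T. Free metacyclic group actions on homotopy spheres. *Ann. of Math.* 94, 1971.
- Schmidt, R. *Subgroup Lattices of Groups*. de Gruyter, 1994.
- von Kügelgen, J., et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Wolf, J. A. *Spaces of Constant Curvature*. McGraw-Hill, 1967.
- Zassenhaus, H. Über endliche Fastkörper. *Abh. Math. Sem. Hamburg* 11, 1935.
- Zimmermann, R. S., et al. Contrastive learning inverts the data generating process. *ICML*, 2021.

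## A Proof of Proposition 2.5

### A.1 Blocks and central projections

We begin with two observations on a block system. Since $P_gW\subset W\cap gW$, we have
$$V^g=\bigoplus_{W:\,gW=W}W^g. \tag{3}$$
Next, if $g$ moves $W$ in a cycle of length $l>1$, then
$$W^{g^l}=0, \tag{4}$$
because for $0\neq w\in W^{g^l}$ the fixed vector $\sum_{j<l}g^jw$ would contradict (3). In particular, **elements of prime order stabilize every block.**

Now let $V$ be numerically adapted, of dimension $n$. This property passes to subgroups of $G$ and to the image of $G$ in $O(V)$. There are only finitely many spaces $V^X$, because $B_X$ determines $V^X$.

Call $P_X$ *central* if it commutes with every $P_g$. It then preserves every $V^Y$, so it commutes with every $P_Y$. For example, $P_N$ is central when $N\trianglelefteq G$. The *atoms* of a family of central projections are its nonzero joint eigenspaces. The atoms of the family of all central projections form a block system.

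**Lemma A.1.** *Let $P_{X_1},\dots,P_{X_m}$ be central. Let $W$ be the range of $\prod_{j\le k}P_{X_j}\prod_{j>k}(I-P_{X_j})$, and let $B_W=\bigcap_{j\le k}B_{X_j}\setminus\bigcup_{j>k}B_{X_j}$. Then $\dim(W\cap V^Y)=|B_W\cap B_Y|$ for all $Y\subset G$. Hence every atom is numerically adapted for its stabilizer.*

*Proof.* Multiply the product by $P_Y$, expand, and take traces. Each monomial is the projection onto an intersection of fixed spaces. Apply (2) and inclusion–exclusion. ∎

**Lemma A.2.** *If $P_{g_1}+\dots+P_{g_m}=\lambda I$, then every $P_{g_j}$ is central.*

*Proof.* We have $\operatorname{tr}(P_gP_y)\ge\dim(V^g\cap V^y)$, with equality exactly when $P_g$ and $P_y$ commute. Let $k_i$ be the number of $j$ with $i\in B_{g_j}$. Then $\sum_ik_i=\lambda n$, and
$$\sum_ik_i^2=\sum_{j,j'}\dim(V^{g_j}\cap V^{g_{j'}})\le\sum_{j,j'}\operatorname{tr}(P_{g_j}P_{g_{j'}})=\lambda^2n.$$
By the Cauchy–Schwarz inequality, all $k_i$ equal $\lambda$. For any $y\in G$ it follows that
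$$\sum_j\dim(V^{g_j}\cap V^y)=\lambda|B_y|=\sum_j\operatorname{tr}(P_{g_j}P_y),$$
so equality holds term by term. ∎

One source of such sums is the following. Let $p$ be prime, and let $y,z$ commute, with $y^p=z^p=1$ and $V^z=0$. Then
$$\sum_{k=0}^{p-1}P_{yz^k}=\frac1p\sum_{j=0}^{p-1}y^j\sum_{k=0}^{p-1}z^{jk}=I. \tag{5}$$

### A.2 Groups generated by elements of prime order

We write $Z(M)$ for the center of a finite group $M$, $O_r(M)$ for its largest normal $r$-subgroup, and $\operatorname{Fit}(M)=\prod_rO_r(M)$. We use the following classical facts.

- **(F1)** An $r$-group with a unique subgroup of order $r$ is cyclic or generalized quaternion. An automorphism of prime order $p\ne r$ that centralizes this subgroup exists only for $Q_8$ with $p=3$, and $\operatorname{Aut}Q_8\cong S_4$. A group with a cyclic Sylow 2-subgroup has a normal 2-complement (Huppert, 1967).
- **(F2)** Distinct components (subnormal quasisimple subgroups) of $M$ commute. The product of $\operatorname{Fit}(M)$ and all components contains its own centralizer (Isaacs, 2008, Ch. 9).
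- **(F3)** Groups of odd order are solvable (Feit and Thompson, 1963). A nonabelian simple group with dihedral Sylow 2-subgroups, the four-group included, is $A_7$ or $PSL_2(s)$ with $s\ge5$ odd (Gorenstein and Walter, 1965). By (F1) and the known Schur multipliers, a quasisimple group with a unique involution is therefore $SL_2(s)$, $2.A_7$, $6.A_6$ or $6.A_7$. The last two contain a nonabelian group of order 27 and exponent 3, and $2.A_7$ contains a nonabelian group of order 21 (Conway et al., 1985).
- **(F4)** Let $s\ge5$ be odd. A subgroup of odd order in $SL_2(s)$ is cyclic or conjugate to an upper triangular group (Dickson; see Huppert, 1967, II.8). A nontrivial irreducible character of $SL_2(s)$ has degree at least $(s-1)/2$, and modulus at most 2 on noncentral elements of order prime to $s$ (Dornhoff, 1971, §38).

Call $M\le O(V)$ *pure* if $V\ne0$ and $V^N=0$ for every nontrivial $N\trianglelefteq M$. For any group $H$, the atoms of $\{P_N:N\trianglelefteq H\}$ are $H$-invariant, and the image of $H$ on each of them is pure.

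**Lemma A.3.** *Let $M\le O(V)$ be finite, pure and generated by elements of prime order. If $V$ is numerically adapted, then $M$ is standard.*

*Proof.* We use induction on $|M|$. By purity $Z(M)$ acts freely, so it is cyclic. We may thus assume that $M$ is nonabelian. We first establish two rules.

**(a)** *Let $x,y$ have prime order and generate a proper subgroup $H$. They commute if $x$ is an involution, or if $x$ lies in an $r$-subgroup normalized by $y$.*

By Lemma A.1 and induction, $H$ acts on each atom of $\{P_N:N\trianglelefteq H\}$ through a standard group. In a standard group, involutions are central, an $r$-subgroup has at most one subgroup of order $r$, and subgroups whose order is a product of two primes are abelian. So $x$ and $y$ commute on every atom.

**(b)** *No sum of projections $P_g$ with $g\neq1$ is a positive multiple of $I$.*

By Lemma A.2, each such $P_g$ would be central. The generators of $M$ have prime order, so they stabilize every atom of the central projections. Thus $V^g$ is $M$-invariant, and its pointwise stabilizer is a nontrivial normal subgroup. Purity gives $P_g=0$, which proves (b).

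*Step 1: $M$ has no abelian normal subgroup $A$ of prime index $p$.* Otherwise some $y\notin A$ has order $p$. For $0<j<p$, the map $x\mapsto xy^jx^{-1}y^{-j}$ is a homomorphism from $A$ onto the derived subgroup $M'\ne1$. The average of $xy^jx^{-1}$ over $x\in A$ is therefore $P_{M'}y^j=0$. Hence the average of $P_{xyx^{-1}}$ is $I/p$, contrary to (b).

*Step 2: if $O_r(M)\neq1$, then $M$ has a unique subgroup of order $r$, and it is central.* Let $A=\Omega(Z(O_r(M)))$. For $y$ of prime order, $A\langle y\rangle$ is proper by Step 1, so $y$ centralizes $A$ by (a). Thus $Z(M)$ contains an element $z$ of order $r$. An element $y\notin\langle z\rangle$ of order $r$ would contradict (b), by (5).

*Step 3: the only possible involution is $-I$.* Two involutions generate a dihedral group. It is proper by Step 1, so they commute by (a). All involutions therefore lie in $O_2(M)$. By Step 2 there is at most one, and it is central, so it equals $-I$ by purity. We note one consequence:
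$$\text{commuting elements } x,y \text{ of order 4 generate the same subgroup.} \tag{6}$$
Indeed, $(xy)^2=I$ gives $y=\pm x^{-1}$.

*Step 4: the case $\operatorname{Fit}(M)\neq Z(M)$.* By Steps 2 and 3, a noncentral element of prime order has odd order prime to $|\operatorname{Fit}(M)|$. By (F1), it centralizes $O_r(M)$ unless $O_r(M)\cong Q_8$ and its order is 3. Hence $O_r(M)$ is central for all odd $r$. In the present case, $Q=O_2(M)$ is isomorphic to $Q_8$, and some $t$ of order 3 acts nontrivially on it. Put $S=Q\langle t\rangle\cong SL_2(3)$.

Since $M$ is generated by its center and elements of odd order, its image in $\operatorname{Aut}Q\cong S_4$ is $A_4$. Thus $M=S\,C_M(Q)$. By (6), the centralizer $C_M(Q)$ has no element of order 4. By (F1) it equals $\{\pm I\}\times C$, with $C\trianglelefteq M$ of odd order. The group $C$ is solvable and $\operatorname{Fit}(C)\le Z(M)$, so $C\le Z(M)$ by (F2). Step 2 shows that $3\nmid|C|$. Therefore $M=S\times C$ is standard.

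*Step 5: the case $\operatorname{Fit}(M)=Z(M)$.* By (F2), $M$ has a component $E$. It has even order, so it contains $-I$ and is on the list in (F3). Rule (a) excludes $2.A_7$, $6.A_6$ and $6.A_7$, so $E\cong SL_2(s)$.

A diagonal element of odd prime order in $SL_2(s)$ would normalize the upper unitriangular group without centralizing it, contrary to (a). Hence $s-1$ is a power of 2. This means that $s=5$, $s=9$, or $s$ is a Fermat prime with $s\ge17$.

Suppose $s=9$. Let $U\cong C_3\times C_3$ be the upper or the lower unitriangular group. The space $(V^U)^\perp$ is the direct sum of its fixed spaces under the four subgroups of order 3. By (2), the sets $B_x$ with $1\ne x\in U$ therefore cover $\{1,\dots,n\}$. So $B_x\cap B_y\neq\emptyset$ for some nontrivial upper unitriangular $x$ and lower unitriangular $y$. By (F4), $\langle x,y\rangle$ has even order. It then contains $-I$ and fixes no nonzero vector, a contradiction.

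Suppose $s\ge17$. Then $3\mid s+1$, and $E$ has $s(s-1)/2$ subgroups $\langle t\rangle$ of order 3. Any two generate a group of even order by (F4), so their sets $B_t$ are disjoint. Every irreducible constituent $\chi$ of $V\otimes\mathbb C$ under $E$ is nontrivial, since $-I\in E$. Thus $\chi(1)\ge8$, and the fixed space of $t$ in this constituent has dimension at least $(\chi(1)-4)/3\ge\chi(1)/6$. We obtain more than six disjoint sets of size at least $n/6$, a contradiction.

Hence $E\cong SL_2(5)$. By (6) it is the only component, so $E\trianglelefteq M$, and $C_M(E)=Z(M)$ by (F2). Since $\operatorname{Aut}E\cong S_5$, elements of odd order induce inner automorphisms, and so $M=E\,Z(M)$. By Step 2 and (6), $|Z(M)|$ is not divisible by 3, 5 or 4. Therefore $M$ is standard. ∎

**Lemma A.4.** *Let $K\le O(V)$ be finite, with $V$ numerically adapted, and let $N\trianglelefteq\Omega(K)$. Then $P_N$ is central.*

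*Proof.* Fix $y\in K$, and put $M=\Omega(K)$ and $H=M\langle y\rangle$. It suffices to show that $P_N$ and $P_y$ commute on each atom of $\{P_L:L\trianglelefteq H\}$. Replace $V$ by one atom and the groups by their images. Now $H$ is pure, $V$ is numerically adapted, and $M\trianglelefteq H$ is generated by elements of prime order.

If $V^y=0$, there is nothing to prove. Otherwise take $i\in B_y$. For $1\neq L\trianglelefteq M$, the group $\langle L,y\rangle$ contains the normal closure of $L$ in $H$. It thus fixes no nonzero vector, and so $i\notin B_L$. By Lemma A.1 applied to $M$, the space $\bigcap_{1\ne L\trianglelefteq M}(V^L)^\perp$ is nonzero and numerically adapted. The action of $M$ on it is faithful and pure, so $M$ is standard by Lemma A.3.

A normal subgroup of a standard group is determined by its order. Hence $y$ normalizes $N$, and $P_y$ commutes with $P_N$. ∎

### A.3 Construction of the block system

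Let $V$ be numerically adapted, and start with the single block $V$. Given a block system, replace every block $W$ by the atoms of the central projections of the action of $K_W$ on $W$. The new decomposition is canonical, so $G$ permutes it, and it is a block system by (3). Its blocks are numerically adapted for their stabilizers by Lemma A.1. The projections onto the blocks stay in the linear span of $G$, because that span is an algebra and each $P_X$ is an average over a closed subgroup.

Repeat until no block splits. For each block $W$, every central projection of $K=K_W$ is then $0$ or $I$.

*Suppose that $K$ is finite.* By Lemma A.4, $\Omega(K)$ is pure. It is therefore standard by Lemma A.3, and its center acts freely. So $W$ is free or polyhedral.

*Suppose that $K$ is infinite,* with identity component $K^0\ne1$. The connected group $K^0$ preserves each of the finitely many fixed spaces. Thus $P_z$ is central for $z\in K^0$, and $K^0$ acts freely. The pointwise stabilizer of a nonzero fixed space meets $K^0$ trivially, so it is finite. Consequently only finitely many elements fix a nonzero vector, they have finite order, and $K^0$ centralizes them.

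If $K$ did not act freely, one such element $y$ would have prime order $p$. Choose $z\in K^0$ of order $p$. By (5) and Lemma A.2, $P_y$ is central, although it is neither $0$ nor $I$. So $W$ is free.

Finally, let $U\subset V$ be a subrepresentation. The block projections preserve $U$, so the nonzero spaces $U\cap W$ form a block system of $U$. Free blocks stay free. If $W$ is polyhedral, every nontrivial normal subgroup of $K_W$ meets $\Omega(K_W)$ nontrivially, and hence meets its center. So $K_W$ acts faithfully on $U\cap W$, which is free or polyhedral. ∎

## B Proof of Proposition 2.6

Let $K$ act polyhedrally on $W$, with $\Omega(K)=S\times C$ and $Z=Z(\Omega(K))$.

**Lemma B.1.** *A subgroup $H\le K$ with $H\cap Z=1$ lies in $S$ and has order 1, 3 or 5. This applies to the stabilizer of any nonzero vector. Moreover, $K$ has an irreducible free representation $F$.*

*Proof.* An element of prime order lies in $S$ or in $C$, and it lies in $Z$ if it is an involution or centralizes $S$. Thus $H$ has odd order and embeds in $\operatorname{Aut}S$, which is $S_4$ or $S_5$. This gives the first claim.

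Embed $S$ in $SU(2)$ and let $C$ act by a faithful scalar character. This is a free representation of $\Omega(K)$. On the induced representation of $K$, no element of prime order fixes a nonzero vector. Take $F$ to be any irreducible real constituent. ∎

Write $\dim F=l+1$. The next lemma turns an invariant function $r$ into a coordinate by subtracting one bump $b$, while controlling the translates of the bump.

**Lemma B.2.** *For every $c>1$ there are PL functions $r,b:F\to\mathbb R$ and a PL homeomorphism $(u,\phi):F\to\mathbb R\times\mathbb R^l$ such that $r$ is $K$-invariant, $u=r-b$, and*
$$\sum_{g\neq1}|b(gy)-b(g\tilde y)|\le c\,|u(y)-u(\tilde y)|\qquad\text{whenever }\phi(y)=\phi(\tilde y). \tag{7}$$

*Proof.* Use orthonormal coordinates $y=(y_1,y')$, let $e=(1,0)$, and fix $1<\kappa<c$. Put
$$r(y)=\max_{g\in K}\langle y,ge\rangle,\qquad b(y)=\max(0,\ \kappa y_1-m\|y'\|_1),\qquad Y=\{m\|y'\|_1\le\kappa y_1\}.$$
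The orbit of $e$ spans $F$ and sums to zero, so $r>0$ away from $0$. Also $0\le b\le\kappa r$. Take $m$ so large that $r=y_1$ on $Y$ and distinct translates of $Y$ meet only in $0$.

*The function $u=r-b$ is a coordinate.* Let $s(y)=(1-\kappa)y_1+m\|y'\|_1$, so that $\sigma=(s,y')$ is a PL homeomorphism. On $Y$ we have $u=s$. Off $Y$ we have $u=r>0$, and also $s>0$, because $s>y_1$ and $s\ge(1-\kappa)y_1$ there.

Choose a complete simplicial fan on whose cones $u$ and $\sigma$ are linear. For each ray generator $v$, choose $\lambda_v>0$ with $u(v)=\lambda_vs(v)$. The map $D$ that sends $v$ to $\lambda_vv$ and is linear on cones is a PL homeomorphism preserving each cone. The functions $s\circ D$ and $u$ are linear on cones and agree on rays. Hence $\sigma\circ D=(u,\phi_0)$ for some $\phi_0$.

For $g\neq1$, the function $b(gy)$ is supported in $g^{-1}Y$, where $u=r$. It therefore vanishes when $u\le0$, and for $u>0$ it can be written as
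$$b(gy)=u\,\chi_g(\phi_0/u).$$
The functions $\chi_g:\mathbb R^l\to[0,\kappa]$ are piecewise affine and have disjoint compact supports. After rescaling $\phi_0$, these supports lie in the interior of the cube $J=[-1,1]^l$. Let $\Lambda$ be a common Lipschitz constant for the sup norm, and choose $0<\varepsilon<1$ with $\kappa+4\varepsilon\Lambda\le c$.

*Radial stretching.* We construct a piecewise affine homeomorphism $\tau$ of $\mathbb R^l$, equal to the identity outside $J$, whose linear part $T$ on each piece inside $J$ satisfies
$$\|Tw\|_\infty\le4\varepsilon\quad\text{for all $w$ in that piece.} \tag{8}$$
Triangulate $\partial J$ with mesh at most $\varepsilon$, and order the vertices. For $0<\mu<1$, the shell between $\partial J$ and $\mu\,\partial J$ is triangulated by the simplices $[v_1,\dots,v_i,\mu v_i,\dots,\mu v_l]$, where $[v_1,\dots,v_l]$ is an ordered top-dimensional simplex of $\partial J$.

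Let $\tau$ be the simplicial isomorphism from the shell with $\mu=\frac12$ to the shell with $\mu=1-\varepsilon$. On the simplex above, $Tv_i=2\varepsilon v_i$ and $\|\tau(w)-v_i\|_\infty\le2\varepsilon$. So $Tw=Tv_i+\tau(w)-v_i$ satisfies (8). Continue inward by $\tau(w/2)=(1-\varepsilon)\tau(w)$ until $N$ shells are covered, where $(1-\varepsilon)^N\le\varepsilon$. On the remaining cube $2^{-N}J$, put $\tau(w)=2^N(1-\varepsilon)^Nw$. Then (8) holds throughout $J$.

Define $\rho(t,\xi)=(t,t\,\tau(\xi/t))$ for $t>0$, and let $\rho$ be the identity for $t\le0$. This is a PL homeomorphism. Put $(u,\phi)=\rho^{-1}\circ(u,\phi_0)$.

On the line $\phi=\xi$, parametrized by $u=t$, the function $b(gy)$ equals $t\,\chi_g(\tau(\xi/t))$ for $t>0$ and vanishes otherwise. By (8), its derivative has modulus at most $\kappa+4\varepsilon\Lambda\le c$. For almost every $t$, at most one $g\ne1$ has a nonzero derivative. Integration gives (7). ∎

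We now build the encoder. Let $C_1,\dots,C_m$ be the nontrivial stabilizers of nonzero vectors of $W$. Let $L_k=W^{C_k}$, with orthogonal projection $P_k$. By Lemma B.1 the $C_k$ have prime order, so $C_j\cap C_k=1$ and $L_j\cap L_k=0$ for $j\neq k$.

**Step 1: producing enough invariant coordinates.** Let $\mathcal L=\bigoplus_kL_k$ be the external orthogonal sum, with projections $\pi_k$. Define $\iota:W\to\mathcal L$ by $\iota(x)=(P_kx)_k$, and put
$$Q=\iota(W)^\perp=\Big\{(w_k)_k:\ \sum_kw_k=0\text{ in }W\Big\}.$$
No nonzero vector of $Q$ lies in a single summand, so $\theta=\max_k\|\pi_k|_Q\|<1$. Apply Lemma B.2 with $c\theta<1$. Put $b_k(y)=\sum_{1\neq g\in C_k}b(gy)$. The function
$$a_k(y)=u(y)-b_k(y)=r(y)-\sum_{g\in C_k}b(gy)$$
is $C_k$-invariant.

Let $q^1,\dots,q^\nu$ be an orthonormal basis of $Q$, and let $P_0$ be the projection of $W$ onto $\ker\iota$. For $(x,y)\in W\oplus F^\nu$, define
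$$f_k(x,y)=P_kx+\sum_ja_k(y^j)\,\pi_kq^j\in L_k,\qquad f_0(x,y)=\big(P_0x,\phi(y^1),\dots,\phi(y^\nu)\big).$$
Each $f_k$ with $k\ge1$ is $C_k$-invariant. Write $f=(f_1,\dots,f_m)\in\mathcal L$. We claim that $(f,f_0)$ is bijective.

Fix the value of $f_0$. Then $y$ is parametrized by $\xi=\sum_ju(y^j)q^j\in Q$. The component of $f$ in $Q$ is $\xi-E(\xi)$, where $E(\xi)$ is the component in $Q$ of
$$\sum_k\pi_k\Big(\sum_jb_k(y^j)\,q^j\Big).$$
Let $\Delta$ denote the difference between two values of $\xi$ or of a function of $\xi$. The ranges of the $\pi_k$ are orthogonal and the sets $C_k\setminus\{1\}$ are disjoint, so (7) gives
$$\|\Delta E\|^2\le\theta^2\sum_j\sum_k|\Delta b_k(y^j)|^2\le\theta^2c^2\|\Delta\xi\|^2.$$
Thus $E$ is a contraction, and $\xi\mapsto\xi-E(\xi)$ is a bijection of $Q$. Any prescribed value of $f$ therefore determines a unique $y$. Its component in $\iota(W)$, together with $P_0x$, then determines a unique $x$. This proves the claim.

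**Step 2: moving the fixed spaces onto the axes.** For $x\in L_j$ we have $f_k(x,0)=P_kx$. We must make this vanish when $k\ne j$, without losing invariance.

Choose a $K$-invariant complete simplicial fan in $W$ such that every $L_j$ is a union of cones and no cone has two rays in the same orbit. An equivariant barycentric subdivision of a suitable invariant hyperplane arrangement has these properties.

The group $C_k$ acts freely on the rays in $X_k=\bigcup_{j\neq k}L_j$. Let $v_1,\dots,v_{n_k}$ be unit vectors representing the orbits. Define $\eta_k:W\to F^{n_k}$ to be linear on cones, to send $gv_i$ for $g\in C_k$ to $ge$ in the $i$-th copy of $F$, and to vanish on all other rays. Then $\eta_k$ is $C_k$-equivariant and vanishes on $L_k$. It is injective on $X_k$, because its $i$-th component reveals which ray of the $i$-th orbit is used, and with what coefficient.

Consequently $P_k\circ(\eta_k|_{X_k})^{-1}$ is a $C_k$-invariant PL map on the finite union of cones $\eta_k(X_k)$. Extend it to a PL map on $F^{n_k}$, using a complete simplicial fan that refines these cones and the value $0$ on all rays outside them. Averaging over $C_k$ gives a $C_k$-invariant PL map $d_k:F^{n_k}\to L_k$ with $d_k\circ\eta_k=P_k$ on $X_k$.

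With new variables $z^k\in F^{n_k}$, define
$$h_k=f_k(x,y)-d_k\big(z^k+\eta_k(x)\big),\qquad \tilde h_0=\Big(f_0(x,y),\ \big(z^k+\eta_k(x)\big)_k\Big).$$
Each $h_k$ is $C_k$-invariant. The map $(h_1,\dots,h_m,\tilde h_0)$ is bijective: from any value we solve uniquely for $(f,f_0)$, then for $(x,y)$, and then for $z$.

Finally, regard $h_k$ as a vector of $L_k\subset W$, and apply the shear
$$h_0=\tilde h_0(x,y,z)-\sum_k\tilde h_0(h_k,0,0).$$
Then $h=(h_1,\dots,h_m,h_0)$ is a PL bijection, hence a homeomorphism, of $W\oplus F^d$ with $d=\nu+\sum_kn_k$. At a point $(x,0,0)$ with $x\in L_j$, we have $h_j=x$, and all other components vanish. Choosing a basis in each component, we find that the fixed space of any $g\in C_j\setminus\{1\}$ is mapped onto the coordinates of $h_j$, and these coordinates are $g$-invariant. Every other $g\neq1$ fixes only $0$.

**Step 3: no other coordinate is invariant.** By Smith's theorem, a homeomorphism of prime period of a Euclidean space has a fixed point (Bredon, 1972, Ch. III). If $g$ has prime order and preserves a coordinate, it therefore fixes a point at which that coordinate equals 1. So $g$ preserves only the coordinates already found. Any $g\neq1$ outside the $C_j$ has a power of prime order that fixes only $0$: by Lemma B.1, either $g$ has prime order or $\langle g\rangle\cap Z\ne1$. Such a $g$ preserves no coordinate. Hence (1) holds. ∎

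## C Proofs of the theorems and corollaries

**Proof of Theorem 2.3.** If every block is free, each $V^g$ is a sum of blocks by (3), so (2) implies (3). If the $P_g$ commute, take an orthonormal joint eigenbasis. Each basis vector lies in $V^g$ or in $(V^g)^\perp$, and its coordinate is $g$-invariant exactly in the first case. So (3) implies (4), which implies (1).

Assume (1). The derivative of $h$ at $0$ maps each $V^g$ onto $\mathbb R^{A_g}$, so the $V^g$ generate a distributive lattice of subspaces. Take the block system of Proposition 2.5, and suppose that a block $W$ is polyhedral. On subspaces that split along the blocks, intersection with $W$ preserves sums and intersections. So the spaces $V^g\cap W$ also generate a distributive lattice.

By Lemma B.1, some $t\in S$ of order $p\in\{3,5\}$ has $U_0=W^t\neq0$. The Sylow subgroup $\langle t\rangle$ is not normal in $S$, so $t$ cyclically permutes $p$ other Sylow $p$-subgroups. Let $U_1,\dots,U_p$ be their fixed spaces. The nonzero spaces $U_0,\dots,U_p$ meet pairwise in $0$, so distributivity makes their sum direct. But for $0\ne x\in U_1$, the vector $\sum_{j<p}t^jx$ is then a nonzero element of $U_0\cap(U_1+\dots+U_p)$. This contradiction proves (2). ∎

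**Proof of Theorem 2.4.** Clearly (3) implies (1), and (1) implies (2) by Proposition 2.5.

Assume (2). For each orbit of polyhedral blocks, choose a representative $W$, and take $F^d$ from Proposition 2.6. Let $V'$ be the sum of the representations $\operatorname{Ind}_{G_W}^GF^d$, which are finite-dimensional because $G_W$ has finite index. Enlarge each block $xW$ to $x(W\oplus F^d)$.

Suppose that $g$ moves $W$ in a cycle of length $l>1$. By (4), $g^l$ fixes no nonzero vector of $W$. Its image in $K_W$ is thus nontrivial, so it fixes no nonzero vector of $F^d$ either. The same holds for the translates of $W$, so equation (3) remains true for the enlarged blocks.

Encode each free block by orthonormal coordinates, and encode $x(W\oplus F^d)$ by $h\circ x^{-1}$, with $h$ from Proposition 2.6. A block moved by $g$ has no $g$-invariant coordinate. By equation (3), the product encoder is adapted. ∎

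**Proof of Corollary 2.7.** If $V$ is irreducible, the sum of the finitely many conjugates of $P_g$ is symmetric and commutes with $G$, so it is scalar. By Lemma A.2, the $P_g$ commute. In the second case there is no polyhedral block, since one would give an open subgroup mapping onto $SL_2(3)\le S$. In both cases Theorem 2.3 applies. ∎

**Proof of Corollary 2.8.** By (1), the point $x_0=h^{-1}(0)$ is fixed by $G$. By Bochner's linearization theorem (Bredon, 1972, Ch. VI), the action near $x_0$ is conjugate to the orthogonal action on the tangent space $V$. Invariance of dimension gives (2) with $B_g=A_g$. If $g$ acts trivially on $V$, then $A_g$ contains every coordinate, so $g=1$. Thus $V$ is faithful.

Take the block system of Proposition 2.5, and replace each orbit of polyhedral blocks by $\operatorname{Ind}_{G_W}^GF$. As in the proof of Theorem 2.4, this gives a block system, and all of its blocks are free. The representation remains faithful because $F$ is faithful for $K_W$. Theorem 2.3 gives the first claim.

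For the second, elements of prime order stabilize every block, and an involution acts on a free or polyhedral block as $\pm I$. ∎

**Proof of Corollary 2.9.** For $H\le G$, the projection $P_H$ is the action of the uniform distribution $e_H\in\mathbb R[G]$ on $H$. The product $e_He_L$ is the uniform distribution on $HL$. So (3) implies (2) by Theorem 2.3, and (2) implies (1).

Assume (1), and put $V=\mathbb R[G]$. A polyhedral block would give subgroups $N\trianglelefteq H\le G$ with $H/N\cong A_4$, since $A_4$ is a quotient of $SL_2(3)$. By Lemma A.1, $V^N$ would be a faithful, numerically adapted representation of $A_4$. By Proposition 2.5 and the last sentence of the previous proof, the involutions of $A_4$ would commute with its elements of order 3, which is false.

Hence every block is free and the $P_g$ commute. The $P_H$ are products of the $P_g$, so they commute as well. The algebra $\mathbb R[G]$ acts faithfully on $V$, so $e_He_L=e_Le_H$. Comparing supports gives $HL=LH$. ∎
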